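\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lie}{\mathcal{L}_X}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The inertial multiobjective dynamic is universal]{Multiobjective optimization: the inertial gradient dynamic is universal}
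\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We ask which motions can persist in the inertial multi-objective gradient system of Attouch and Garrigos when the objectives are strongly convex. We prove that every smooth flow without rest points on a compact manifold occurs exactly, with two objectives, for any mass $m$ and friction $\gamma$. After a constant change of speed, it can be made exponentially attracting. Allowing finitely many objectives, we show that this universality holds if and only if $\gamma^2<mL$, where $L$ bounds the Lipschitz constants of the gradients on the invariant manifold. The known convergence condition $\gamma^2>mL$ thus marks the transition from convergence to arbitrary dynamics.

\section{Introduction}

This paper concerns the long-time behavior of the Inertial Multi-Objective Gradient system
\[
{\rm (IMOG)}\qquad m\ddot u(t)+\gamma\dot u(t)=s(u(t)),
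\]
introduced by Attouch and Garrigos \cite{AG}. Here $m,\gamma>0$, the objectives $f_1,\dots,f_q:\R^n\to\R$ are smooth, and $-s(u)$ is the point of $\co\{\nabla f_i(u)\}$ nearest to the origin. The vector $s(u)$ is a descent direction for all the objectives, and the friction absorbs energy. One may therefore expect convex objectives to impose strong restrictions on the motion, even when convergence is not guaranteed. Our question is: \emph{which dynamical systems can be found inside {\rm(IMOG)} for a strongly convex problem?} It draws on two lines of work.

\smallskip

a) The first is the convergence theory. For a single objective, the decay of the mechanical energy rules out nontrivial recurrence. Without inertia, the same follows from the decay of each objective, see Attouch, Garrigos and Goudou \cite{AGG}. For (IMOG) with convex objectives, \cite[Theorem 4.7]{AG} shows that a bounded trajectory converges to a weak Pareto point under the hypothesis
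\[
{\rm (HP)}\qquad \gamma^2>m\,\Lip\big(\nabla f_i;u([0,+\infty[)\big)\quad\text{for all } i,
\]
where $\Lip(\,\cdot\,;A)$ is the Lipschitz constant on the set $A$. Sonntag and Peitz \cite{SP} obtain convergence for every $\gamma>0$ in a different system, whose projection involves the acceleration. For (IMOG) itself, (HP) is still the condition recorded in the recent account of Jiang and Luo \cite[Table 1]{JL}.

Failures of convergence are known for related dynamics. Attouch and Maing\'e \cite{AM} give a linear example in which the force comes from a cocoercive operator. Goujaud, Taylor and Dieuleveut \cite{GTD} study cycles of the heavy ball algorithm, which are due to the time discretization.

\smallskip

b) The second is the study of universal classes of equations. The closest work is that of Tao \cite{Tao} on the undamped equation $\ddot u=-\nabla V(u)$, where $V$ is an arbitrary smooth potential. He proves that a nonvanishing vector field $X$ on a compact manifold embeds in such an equation if and only if there is a $1$-form $\alpha$ with $\alpha(X)>0$ whose Lie derivative $\Lie\alpha$ is exact. An example of Bryant shows that this can fail. In game theory, Andrade, Frongillo and Piliouras \cite{AFP} prove that the replicator dynamic is Turing complete. We take from Tao the idea of passing from a $1$-form to a metric and then applying Nash's embedding theorem. The additional difficulties here are the friction, the minimal norm condition, convexity and stability.

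\smallskip

We show that, away from rest points, convexity and friction impose no restriction. In section 2 we define the realization of a flow and collect the obstructions. In section 3 we realize every nonsingular flow on a compact manifold with \emph{two} smooth strongly convex objectives, for all $m,\gamma>0$ (Theorem \ref{T:universal}). The invariant manifold can be made exponentially attracting when $\gamma/m$ exceeds the strongest contraction rate of the flow, which can always be arranged by slowing the flow down (Theorem \ref{T:attraction}). In particular, two strongly convex polynomials can produce a robust chaotic attractor. In section 4 we allow more objectives, and prove that universality begins exactly where (HP) ends (Theorem \ref{T:threshold}).

\section{Realization of flows and convex jets}

A \emph{flow} $(M,X)$ is a smooth vector field $X$ on a compact manifold $M$ without boundary. We write $\phi_t$ for its flow maps, and call it \emph{nonsingular} if $X$ has no zero. For a scalar or vector function $U$ on $M$, we set $XU=dU(X)$. The objectives will be taken in the class
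\[
\F_n=\{f\in C^\infty(\R^n)\ :\ c I\le\nabla^2f\le CI\text{ on $\R^n$ for some }c,C>0\}.
\]
The letters $c,C$ denote positive constants which may change from line to line.

We say that $f_1,\dots,f_q$ \emph{realize} $(M,X)$ through a smooth embedding $U:M\to\R^n$ if, for each $p\in M$, the curve $t\mapsto U(\phi_tp)$ solves (IMOG) and is the only solution with its Cauchy data. The manifold
\[
\M=\{(U(p),XU(p)) : p\in M\}\subset\R^{2n}
\]
is then invariant, and carries a smoothly conjugate copy of the flow. Put
\begin{equation}\label{E:g}
g=-mX^2U-\gamma XU .
\end{equation}
The curves $U(\phi_tp)$ are solutions if and only if $s\circ U=-g$. A sufficient condition is
\begin{equation}\label{E:criterion}
g(p)\in\co\{\nabla f_i(U(p))\}\subset g(p)+\{g(p)\}^\perp\qquad\text{for all }p\in M.
\end{equation}

\begin{proposition}[Obstructions]\label{P:obstructions}
Suppose that $f_1,\dots,f_q\in\F_n$ realize $(M,X)$ through $U$.
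\begin{enumerate}
\item[(i)] If $X$ is nonsingular, then $q\ge2$, and $\gamma^2<m\Lip(\nabla f_i;U(M))$ for every $i$.
\item[(ii)] If $X(p)=0$, then the linearization $DX(p)$ has no positive real eigenvalue.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $u(t)=U(\phi_tp)$, so that $|\dot u|\ge c$. If $q=1$, the bounded function $f_1(u)+\frac m2|\dot u|^2$ has derivative at most $-\gamma c^2$, which is absurd. Next, let $L_i=\Lip(\nabla f_i;U(M))$. By \cite[Proposition 4.2]{AG},
\[
\frac{d}{dt}\Big[f_i(u)+\frac m\gamma\la\nabla f_i(u),\dot u\ra+m|\dot u|^2\Big]\le-\frac{m^2}{\gamma}|\ddot u|^2-\frac{\gamma^2-mL_i}{\gamma}|\dot u|^2 .
\]
If $\gamma^2\ge mL_i$, then $\ddot u\in L^2(0,+\infty)$. Hence $u(t+T)-u(t)-T\dot u(t)\to0$ as $t\to+\infty$, for each $T>0$. This gives $cT\le\operatorname{diam}U(M)$ for all $T$, a contradiction.

(ii) Suppose that $DX(p)Y=\varrho Y$ with $\varrho>0$ and $Y\ne0$. Set $\xi=dU(Y)\neq0$. Then $g(p)=0$ and $dg(Y)=-c\xi$, where $c=m\varrho^2+\gamma\varrho$. Since $s(U(p))=0$, some convex combination $f$ of the objectives has $\nabla f(U(p))=0$. The projection inequality gives $\la\nabla f\circ U,g\ra\ge|g|^2$ on $M$. Its second-order term at $p$ reads $-c\la\nabla^2f\,\xi,\xi\ra\ge c^2|\xi|^2$, contrary to convexity.
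\end{proof}

Thus neither the second objective nor the absence of rest points can be dropped from a universality theorem.

The objectives will first be constructed along $U(M)$. Let $P=P(p)$ be the orthogonal projection onto the normal space at $U(p)$. A \emph{jet} is a smooth pair $(\psi,G):M\to\R\times\R^n$ with $d\psi=\la G,dU\ra$. We call it \emph{convex} if its \emph{defect}
\[
B(p,p')=\psi(p')-\psi(p)-\la G(p),U(p')-U(p)\ra
\]
is at least $c|U(p')-U(p)|^2$ on $M\times M$ for some $c>0$. The next lemma is a variant of the extension theorems of Ghomi \cite{Gho} and Yan \cite{Yan}. It is proved in the Appendix.

\begin{lemma}[Extension]\label{L:extension}
Let $(\psi,G)$ be a convex jet, and let $Q$ be a smooth field of symmetric positive definite operators on the normal spaces. There is a field $\Gamma$ of symmetric operators on $\R^n$ such that, for every large $\Lambda$, some $f\in\F_n$ satisfies
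\[
\nabla f\circ U=G,\qquad \nabla^2f\circ U=\Gamma+\Lambda QP .
\]
\end{lemma}

To obtain convex jets, we fold a given embedding into a small sphere, using the classical Hilbert space embedding attached to the Gaussian kernel \cite{Sch}. For $x\in\R^D$ and $J\in\mathbb N$, set
\[
\Phi_J(x)=\bigotimes_{l=1}^D\Big(\cos\frac{x_l}{\sqrt J},\sin\frac{x_l}{\sqrt J}\Big)^{\otimes J},
\qquad
\Phi_\infty(x)=(\cos\la x,\cdot\ra,\sin\la x,\cdot\ra).
\]
The second map takes its values in the $\R^2$-valued $L^2$ space of the standard Gaussian measure. We have $\la\Phi_J(x),\Phi_J(x')\ra=k_J(x-x')$, where
\[
k_J(x)=\prod_l\cos^J(x_l/\sqrt J),\qquad k_\infty(x)=e^{-|x|^2/2}.
\]
Given an embedding $w:M\to\R^D$ and $\Omega\ge1$, define
\[
U^\Omega=\Omega^{-1}\Phi_J(\Omega w),\qquad V=Xw .
\]
Since $k_J(0)=1$ and $\nabla^2k_J(0)=-I$, the map $U^\Omega$ induces the same metric as $w$, and
\begin{equation}\label{E:sphere}
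|U^\Omega|=\Omega^{-1},\qquad \la U^\Omega,dU^\Omega\ra=0,\qquad\la U^\Omega,X^2U^\Omega\ra=-|V|^2 .
\end{equation}
It is an embedding as soon as $\pi\sqrt J>\Omega\operatorname{diam}w(M)$. For $p,p'\in M$, write
\[
y=w(p')-w(p),\qquad r=|y|,\qquad E=e^{-\Omega^2r^2/2}.
\]
When $J=\infty$, we have $\la U^\Omega(p),U^\Omega(p')\ra=\Omega^{-2}E$. In particular $|U^\Omega(p')-U^\Omega(p)|\le r$. Differentiating the scalar product gives
\begin{equation}\label{E:kernel}
\begin{aligned}
\la dU^\Omega_p(Y),U^\Omega(p')\ra&=\la dw_p(Y),y\ra E,\\
\la X^2U^\Omega(p),U^\Omega(p')\ra&=\big(\la XV(p),y\ra-|V(p)|^2+\Omega^2\la V(p),y\ra^2\big)E,\\
\la XU^\Omega(p),XU^\Omega(p')\ra&=\big(\la V(p),V(p')\ra-\Omega^2\la V(p),y\ra\la V(p'),y\ra\big)E .
\end{aligned}
\end{equation}

We shall compute with $J=\infty$ and then return to finite dimension. The kernels $k_J$ converge to $k_\infty$ locally uniformly on $\mathbb C^D$, hence with all derivatives. So, for fixed $\Omega$, all scalar products of derivatives of $U^\Omega$ converge smoothly on $M\times M$. This allows us to use the following consequence of Taylor's formula.
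\begin{itemize}
\item[(T)] Let $\Theta_J$ be smooth functions on $M\times M$, each of them $O(r^2)$, which converge in $C^2$ to $\Theta_\infty$. If $\Theta_\infty\ge cr^2$, then $\Theta_J\ge cr^2/2$ for large $J$. This holds uniformly in a parameter if the hypotheses do.
\end{itemize}

\section{Universality of (IMOG) with two objectives}

From now on $(M,X)$ is nonsingular. In the proofs of this section, and in its two propositions, we take $m=1$. This amounts to dividing $\gamma$ and the objectives by $m$.

\subsection{Existence of realizations}

For an embedding $U$, let $\alpha=\la XU,dU\ra$ and $a=\alpha(X)=|XU|^2$. Since $\Lie\alpha=\la X^2U,dU\ra+\frac12da$, the tangential part of \eqref{E:g} is
\begin{equation}\label{E:eta}
\la g,dU\ra=\eta,\qquad\text{where }\ \eta:=\tfrac12da-\Lie\alpha-\gamma\alpha .
\end{equation}
With two objectives, $\eta$ must be a pointwise convex combination of two exact forms. We first show that a suitable $\alpha$ always exists. The inequalities in the statement will provide convexity.

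\begin{proposition}[Choice of the $1$-form]\label{P:form}
There are a smooth $1$-form $\alpha$ and smooth functions $\psi,h,\lambda$ on $M$ such that, with $a=\alpha(X)$ and $\eta$ as in \eqref{E:eta},
\[
\eta=d\psi+\lambda\,dh,\qquad|\lambda|<1,\qquad a\ge\tfrac14,\qquad|\psi-a|+|h|\le\tfrac1{12}.
\]
\end{proposition}

\begin{proof}
We begin by constructing a time function on most of $M$. Cover $M$ by finitely many open sets $O_j$, each a Euclidean ball compactly contained in a chart where $X=\partial_1$. Let $O$ be the union of the disjoint open sets $O_j\setminus\bigcup_{i<j}\overline{O_i}$. The first coordinates of the charts define a smooth function $T:O\to\R$ with $XT=1$.

The complement of $O$ lies in $\bigcup_j\partial O_j$. A line meets a sphere at most twice, so each orbit meets $M\setminus O$ only at isolated times. Take smooth cutoffs with compact support in $O$ which increase to the indicator of $O$. By Dini's theorem, for any $\eps>0$, one of them, $\chi:M\to[0,1]$, satisfies
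\[
\bar\beta:=\int_0^1\beta\circ\phi_t\,dt\le\eps\ \text{ on }M,\qquad\text{where }\beta:=\tfrac13(1-\chi^2).
\]
The function $F=-\int_0^1(1-t)\,\beta\circ\phi_t\,dt$ satisfies $|F|\le\eps$ and $XF=\beta-\bar\beta$.

For $N\ge1$, set $H=N^{-1}\chi\sin(NT)$, extended by zero, and
\[
\alpha=(XH)\,dH-H\,d(XH)+dF,\qquad\mu=X^2H+\gamma XH+N^2H .
\]
The terms of order $N$ cancel in $\mu$, so $|\mu|<C_0$ with $C_0$ independent of $N$. We compute
\[
\Lie\alpha+\gamma\alpha=\mu\,dH-H\,d\mu+d(XF+\gamma F)=2\mu\,dH+d(XF+\gamma F-\mu H).
\]
Therefore $\eta=d\psi+\lambda\,dh$ with
\[
\psi=\tfrac12(1+a)-XF-\gamma F+\mu H,\qquad h=2C_0H,\qquad\lambda=-\mu/C_0 .
\]
As $N\to\infty$, we have $h=O(1/N)$ and $(XH)^2-HX^2H=\chi^2+O(1/N)$, uniformly on $M$. Hence
\[
a=1-2\beta-\bar\beta+O(1/N),\qquad\psi-a=\tfrac32\bar\beta-\gamma F+O(1/N).
\]
Since $\beta\le\frac13$, it suffices to take $\eps$ small and then $N$ large.
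\end{proof}

Fix these data. We call a Riemannian metric \emph{adapted} if $\alpha^\sharp=X$, where $z^\sharp$ is the vector dual to the covector $z$. Given any metric $|\cdot|_0$ and any $R>0$, an adapted metric is defined by
\begin{equation}\label{E:metric}
|Y|_R^2=\frac{\alpha(Y)^2}{a}+R\,\Big|Y-\frac{\alpha(Y)}aX\Big|_0^2 .
\end{equation}

\begin{proposition}[Two convex jets]\label{P:jets}
For every adapted metric, there are an isometric embedding $U:M\to\R^n$ and a smooth nowhere vanishing map $b:M\to\R^n$ such that $\la b,g\ra=0$, $6|Pb|<|Pg|$, and
\[
\psi_\pm=\psi\pm h,\qquad G_\pm=g+(\pm1-\lambda)b
\]
define two convex jets.
\end{proposition}

\begin{proof}
By Nash's theorem \cite{Nash}, the compact Riemannian manifold $M$ has a smooth isometric embedding $w$ into some $\R^D$. Take $U=U^\Omega$, and add to its target space one orthogonal unit vector $e$. As $U$ is isometric, $\la XU,dU\ra=\alpha$, and \eqref{E:eta} holds. By \eqref{E:sphere}, $U$ is normal and $\la g,U\ra=a$, so that $|Pg|\ge\Omega/4$. Define
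\[
b=dU(dh^\sharp)-\frac{\eta(dh^\sharp)}{|Pg|^2}\,Pg+e .
\]
Then $b\ne0$, $\la b,g\ra=0$ and $\la b,dU\ra=dh$. It follows that $(\psi_\pm,G_\pm)$ are jets. Moreover $|Pb|\le1+C/\Omega$, so $6|Pb|<|Pg|$ for large $\Omega$, whatever $J$ is.

To prove convexity, first let $J=\infty$. The constants below are independent of $\Omega$. Since $Pg=g-dU(\eta^\sharp)$, we can write
\[
G_\pm=(1+\eps_\pm)g+dU(Y_\pm)+(\pm1-\lambda)e,\qquad|\eps_\pm|\le C\Omega^{-2},\quad|Y_\pm|\le C .
\]
By \eqref{E:kernel}, the defects are
\[
B_\pm(p,p')=\psi_\pm(p')-\psi_\pm(p)+(1+\eps_\pm)\big[a(1-E)+\Omega^2\la V,y\ra^2E\big]-\la v_\pm,y\ra E .
\]
Here all coefficients are evaluated at $p$, and $v_\pm=dw(Y_\pm)-(1+\eps_\pm)(XV+\gamma V)$ satisfies $|v_\pm|\le C$. The defect of a jet has no first-order term at $p'=p$, so $\la v_\pm,dw\ra=d\psi_\pm$. Consequently
\[
|\psi_\pm(p')-\psi_\pm(p)-\la v_\pm,y\ra|\le Cr^2 .
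\]
For large $\Omega$ the term containing $\la V,y\ra^2$ is nonnegative. Dropping it, we obtain
\[
B_\pm(p,p')\ge(1-E)\big[\psi_\pm(p')-\psi_\pm(p)+(1+\eps_\pm)a(p)\big]-Cr^2E .
\]
Proposition \ref{P:form} gives $\psi_\pm(p')-\psi_\pm(p)+a(p)\ge a(p')-\frac16\ge\frac1{12}$. The inequality $te^{-t}\le1-e^{-t}$ gives $r^2E\le2\Omega^{-2}(1-E)$. Thus
\[
B_\pm(p,p')\ge\big(\tfrac1{12}-C\Omega^{-2}\big)(1-E).
\]
Fix $\Omega$ large. As $r$ is bounded, $B_\pm\ge cr^2$ for some $c>0$.

Finally, $|Pg|^2=|g|^2-|\eta|^2$, so the defects are smooth expressions in scalar products of derivatives of $U$. By (T), the lower bound persists for a large finite $J$, for which $U$ is an embedding.
\end{proof}

We can now state the first main result.

\begin{theorem}[Universality]\label{T:universal}
Let $m,\gamma>0$. Every nonsingular flow $(M,X)$ is realized by two objectives in $\F_n$, for some $n$. Their steepest descent field $s$ is smooth and nonzero near $U(M)$.
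\end{theorem}

\begin{proof}
Use Lemma \ref{L:extension} to extend the jets of Proposition \ref{P:jets} to $f_\pm\in\F_n$. Put $\bar f=\frac12(f_++f_-)$ and $\bar h=\frac12(f_+-f_-)$. Along $U$ we have $\nabla\bar f=g-\lambda b$ and $\nabla\bar h=b\ne0$. So the function
\[
\ell=-\la\nabla\bar f,\nabla\bar h\ra/|\nabla\bar h|^2
\]
is smooth near $U(M)$, and $\ell\circ U=\lambda$. Since $|\lambda|<1$, near $U(M)$ we have
\begin{equation}\label{E:s}
-s=\nabla\bar f+\ell\,\nabla\bar h,\qquad\la s,\nabla\bar h\ra=0 .
\end{equation}
In particular $s\circ U=-g\ne0$. Uniqueness follows from the Cauchy--Lipschitz theorem.
\end{proof}

\subsection{Attraction}

The strongest contraction rate of the flow is
\[
\sigma(X)=\lim_{t\to+\infty}\frac1t\log\max_{p\in M}\|d\phi_{-t}(p)\| .
\]
The limit exists by subadditivity and does not depend on the metric. It is nonnegative because $d\phi_{-t}$ preserves $X$, and $\sigma(\tau X)=\tau\sigma(X)$ for $\tau>0$.

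\begin{theorem}[Attraction]\label{T:attraction}
Suppose that
\[
0<\kappa<\min\Big\{\frac{\gamma}{2m},\ \frac\gamma m-\sigma(X)\Big\}.
\]
Then the realization in Theorem \ref{T:universal} can be chosen so that the linearized flow on $\R^{2n}/T\M$ has norm at most $Ce^{-\kappa t}$ for $t\ge0$, and every solution starting close enough to $\M$ satisfies
\[
\dist\big((u(t),\dot u(t)),\M\big)\le Ce^{-\kappa t}\dist\big((u(0),\dot u(0)),\M\big),\qquad t\ge0 .
\]
\end{theorem}

The idea is to make the objectives stiff in the normal directions, as in the classical theory of strong constraining forces \cite{RU}. If both had the same stiffness, the projection in \eqref{E:s} would create a large tangential force. We remove this force by making the two stiffnesses slightly different. The tangential velocity is controlled through the parameter $R$ in \eqref{E:metric}.

\begin{proof}[Proof of Theorem \ref{T:attraction}]
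Fix $\kappa<\kappa_1<\kappa_2<\kappa_3<\min\{\gamma/2,\gamma-\sigma(X)\}$. For a vector or covector defined along an orbit, $\Lie$ denotes the time derivative of its components in a frame transported by the flow.

\smallskip
\emph{Step 1: the metric.} Consider the following equation for a covector $z$ along an orbit:
\begin{equation}\label{E:reduced}
\Lie z=-\gamma z-d\alpha(z^\sharp,\cdot).
\end{equation}
For the metric \eqref{E:metric} we have $z^\sharp=z(X)X/a+O(|z|_0/R)$, the error being measured with $|\cdot|_0$. So, as $R\to\infty$, the coefficients of \eqref{E:reduced} converge uniformly to those of
\begin{equation}\label{E:limit}
\Lie z=-\gamma z-\frac{z(X)}a\,d\alpha(X,\cdot).
\end{equation}
Evaluating \eqref{E:limit} on $X$ shows that $z(X)$ is a multiple of $e^{-\gamma t}$. The solutions of $\Lie z=-\gamma z$ are $e^{-\gamma t}z(0)\circ d\phi_{-t}$. By the definition of $\sigma(X)$ and variation of constants, the solutions of \eqref{E:limit} therefore satisfy $|z(t)|_0\le Ce^{-\kappa_3t}|z(0)|_0$, uniformly on $M$.

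Choose $t_1>0$ with $Ce^{(\kappa_2-\kappa_3)t_1}\le1$, and set
\[
\W(z(0))=\int_0^{t_1}e^{2\kappa_2t}|z(t)|_0^2\,dt .
\]
This is a smooth positive definite quadratic form on $T^*M$, and $\dot\W\le-2\kappa_2\W$ along \eqref{E:limit}. Fix $R$ so large that
\begin{equation}\label{E:W}
\dot\W\le-2\kappa_1\W\quad\text{along \eqref{E:reduced}},
\end{equation}
and apply Proposition \ref{P:jets} with this metric.

\smallskip
\emph{Step 2: the Hessians.} On each normal space define the symmetric operator
\[
S=-\frac{Pb\otimes Pg+Pg\otimes Pb}{|Pg|^2}+\frac{\la Pb,Pg\ra}{|Pg|^4}\,Pg\otimes Pg .
\]
It satisfies $SPg=-Pb$ and $\|S\|\le3|Pb|/|Pg|<\frac12$. Hence $Q_\pm=I+(\pm1-\lambda)S$ is positive definite. We construct $f_\pm$ by Lemma \ref{L:extension}, with $Q_\pm$ and a common parameter $\Lambda$. Until $\Lambda$ is fixed, all constants are independent of it. Along $U$,
\[
\nabla^2\bar f+\lambda\nabla^2\bar h=\Lambda P+O(1),\qquad\nabla^2\bar h=\Lambda SP+O(1).
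\]
Let $A=-Ds\circ U$. Differentiating the two identities in \eqref{E:s} gives, for $\xi\in\R^n$,
\[
A\xi=(\nabla^2\bar f+\lambda\nabla^2\bar h)\xi+\la\nabla\ell,\xi\ra b,\qquad\la A\xi,b\ra+\la g,\nabla^2\bar h\,\xi\ra=0 .
\]
Therefore $|b|^2\nabla\ell=-\Lambda(Pb+SPg)+O(1)=O(1)$, and
\begin{equation}\label{E:A}
A=\Lambda P+O(1).
\end{equation}

\smallskip
\emph{Step 3: the linearized equation.} Let $\ddot\xi+\gamma\dot\xi+A\xi=0$ along an orbit. Write $\xi=dU(Y)+\nu$ with $\nu$ normal, and set
\[
v=\dot\xi-d(XU)(Y),\qquad \omega=Pv,\qquad z=\la v,dU\ra-\la\nu,d(XU)\ra .
\]
Modulo $T\M$, the vector $(\xi,\dot\xi)$ equals $(\nu,v)$. Thus $(\nu,\omega,z)$ are linear coordinates on $\R^{2n}/T\M$. Put $\zeta=\Lie Y$. From $A\,dU=dg=-d(X^2U)-\gamma\,d(XU)$, we get
\begin{equation}\label{E:v}
v=dU(\zeta)+\dot\nu,\qquad\dot v=-\gamma v-A\nu-d(XU)(\zeta).
\end{equation}
Since $\dot\nu=P\dot\nu+\dot P\nu$, it follows that
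\[
P\dot\nu=\omega,\qquad\zeta=z^\sharp+O(|\nu|),\qquad (I-P)v=O(|z|+|\nu|).
\]
Using \eqref{E:A}, \eqref{E:v} and the identity $P\dot PP=0$, we find
\begin{equation}\label{E:normal}
P\dot\omega=-\gamma\omega-\Lambda\nu+O(|z|+|\nu|).
\end{equation}
The term $\Lambda\nu$ is normal, so it does not contribute to the derivative of $z$:
\begin{equation}\label{E:tangent}
\begin{aligned}
\Lie z&=\la\dot v,dU\ra+\la v-\dot\nu,d(XU)\ra-\la\nu,d(X^2U)\ra\\
&=-\gamma z-\la d(XU)(\zeta),dU\ra+\la dU(\zeta),d(XU)\ra+O(|\nu|)\\
&=-\gamma z-d\alpha(z^\sharp,\cdot)+O(|\nu|).
\end{aligned}
\end{equation}

\smallskip
\emph{Step 4: the energy estimate.} Let $\N=\Lambda|\nu|^2+|\omega|^2+\gamma\la\nu,\omega\ra$. For $\Lambda\ge1+\gamma^2$, we have $\N\ge\frac12(\Lambda|\nu|^2+|\omega|^2)$. From \eqref{E:normal}, \eqref{E:tangent} and \eqref{E:W},
\[
\dot\N\le(-\gamma+C\Lambda^{-1/2})\N+C\sqrt{\W\N},\qquad
\dot\W\le-2\kappa_1\W+C\Lambda^{-1/2}\sqrt{\W\N}.
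\]
Set $\mathcal V=\W+\Lambda^{-1/2}\N$. As $\Lambda^{-1/2}\sqrt{\W\N}\le\Lambda^{-1/4}\mathcal V$ and $2\kappa_1<\gamma$, we obtain
\[
\dot{\mathcal V}\le(-2\kappa_1+C\Lambda^{-1/4})\mathcal V .
\]
For a large fixed $\Lambda$, the linearized flow on $\R^{2n}/T\M$ thus decays at a rate greater than $\kappa$. Choose a time $t_2$ at which its norm is at most $\frac12e^{-\kappa t_2}$. By Taylor's formula, near $\M$ the time-$t_2$ map of (IMOG) multiplies the distance to $\M$ by at most $e^{-\kappa t_2}$. Iterating this estimate ends the proof.
\end{proof}

\subsection{Examples}

A circle gives an attracting limit cycle, and a torus gives attracting quasi-periodic motion. For the next example we use two classical results.
\begin{itemize}
\item Suppose that a compact invariant manifold, carrying the flow $X$, is normally contracted at a rate $\kappa>2\sigma(X)$. Then each $C^2$-close vector field has an attracting invariant manifold which is $C^2$-close to it \cite{Fen,HPS}.
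\item The geodesic flow on the unit tangent bundle of a closed hyperbolic surface is a transitive Anosov flow, and every $C^1$-close vector field is orbit equivalent to it \cite{Ano}.
\end{itemize}

\begin{corollary}[Robust chaos]\label{C:chaos}
Let $m,\gamma>0$. There are two strongly convex polynomials for which (IMOG) has an attracting invariant $3$-manifold, on which $s\ne0$ and the dynamic is orbit equivalent to the geodesic flow of a closed hyperbolic surface. The same holds for all smooth objectives sufficiently $C^3$-close to them on a suitable ball.
\end{corollary}

\begin{proof}
Slow down the geodesic flow until $\sigma(X)<\gamma/(8m)$, and apply Theorem \ref{T:attraction} with $\kappa=\gamma/(4m)$. Let $\{|x|<\rho\}$ contain $U(M)$. By \eqref{E:s}, a $C^3$-small change of $f_\pm$ on this ball gives a $C^2$-small change of $s$ near $U(M)$, so both results above apply.

It remains to find strongly convex polynomials close to $f_\pm$. Approximate $f_\pm$ in $C^3$ on $\{|x|\le2\rho\}$ by a polynomial $\pi_\pm$, whose Hessian is then positive definite there. Add the convex polynomial $(|x|^2/2\rho^2)^j$. As $j\to\infty$, it tends to zero in $C^3$ on $\{|x|\le\rho\}$. Its Hessian is at least $j\rho^{-2}(|x|^2/2\rho^2)^{j-1}I$, which exceeds $(1+\|\nabla^2\pi_\pm(x)\|)I$ on $\{|x|\ge2\rho\}$ for large $j$.
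\end{proof}

\begin{example}
Bryant's field $\sin(2\pi x)\partial_x+\cos(2\pi x)\partial_y$ on $(\R/\mathbb Z)^2$ embeds in no potential well \cite[Proposition 1.9]{Tao}. It is nonsingular, so two strongly convex objectives realize it.
\end{example}

\begin{example}
Suspension flows are nonsingular. Hence every diffeomorphism of a compact manifold is a return map on an attracting invariant manifold of (IMOG), with two strongly convex objectives. This includes the diffeomorphism of \cite[Proposition 1.10]{Tao}, which simulates all Turing machines.
\end{example}

\section{The friction threshold}

The preceding construction gives no control on the constants in (HP). We now show that they can be brought arbitrarily close to $\gamma^2/m$. We attach objectives to the points $o$ of $M$. Along $U(M)$, their gradients will be close to a normal field $W_o$ which vanishes at $o$. Folding at one scale would lose a constant factor in the Lipschitz bound, because $W_o$ has to rise from zero. We use many scales, so that at any point only a small fraction of them is making this transition.

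\subsection{A multiscale embedding}

\begin{proposition}\label{P:multiscale}
Let $\eps>0$. There are an embedding $U:M\to\R^n$ with $|XU|$ constant, a smooth normal field $Z$ with $\la Z,X^2U\ra=-1$, normal fields $W_o(p)$ smooth in $(o,p)\in M^2$, and $c>0$, such that for all $o,p,p'\in M$:
\begin{enumerate}
\item[(i)] $W_o(o)=0$ and $-\la W_o(p),X^2U(p)\ra=\frac12|XU(p)-XU(o)|^2$;
\item[(ii)] $-\la W_o(p),U(p')-U(p)\ra\ge c\,|U(p)-U(o)|^2\,|U(p')-U(p)|^2$;
\item[(iii)] $|W_o(p')-W_o(p)|\le(1+\eps)|U(p')-U(p)|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a metric with $|X|=1$ and a Nash embedding $w$, so that $|V|=1$. Let $K\in\mathbb N$ and $\delta=K^{-1/4}$. For $1\le k\le K$, let $U_k$ be the map $U^\Omega$ with $\Omega=2^k$. Given $o\in M$, set
\[
\rho_0=\tfrac12|V-V(o)|^2,\qquad\rho_k=\tfrac12|XU_k-XU_k(o)|^2 .
\]
These functions take their values in $[0,2]$. Define
\begin{align*}
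U&=(\delta w,\ K^{-1/2}U_1,\dots,K^{-1/2}U_K),\qquad Z=K^{1/2}(0,U_1,0,\dots,0),\\
W_o&=K^{-1/2}\big(0,\ (\rho_1+\delta^2\rho_0)U_1,\dots,(\rho_K+\delta^2\rho_0)U_K\big).
\end{align*}
Then $|XU|^2=1+\delta^2$. By \eqref{E:sphere}, the fields $Z$ and $W_o$ are normal, $\la Z,X^2U\ra=-1$, and (i) holds. Since each $U_k$ lies in a sphere, we also have
\begin{equation}\label{E:exposed}
-\la W_o(p),U(p')-U(p)\ra\ge\frac1{2K}\,\rho_1(p)\,|U_1(p')-U_1(p)|^2 .
\end{equation}

Now let $J=\infty$. With $x=2^k(w(p)-w(o))$ and $t=|x|^2/2$, formula \eqref{E:kernel} gives
\begin{equation}\label{E:rho}
\rho_k(p)=1-\big(1-\rho_0(p)-\la V(o),x\ra\la V(p),x\ra\big)e^{-t}.
\end{equation}
We have $\la V(o),x\ra\la V(p),x\ra\ge-\frac14\la V(p)-V(o),x\ra^2\ge-\rho_0t$. Hence
\[
\rho_k\ge1-e^{-t}+\rho_0(1-t)e^{-t}.
\]
The right-hand side is at least $1-e^{-t}$ for $t\le1$, and at least $1-(2t-1)e^{-t}\ge1-2e^{-3/2}>0$ for $t\ge1$. Thus
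\begin{equation}\label{E:rholower}
\rho_1(p)\ge c\,|w(p)-w(o)|^2 .
\end{equation}

In the following estimates, $C$ is independent of $K,o,p,p'$. From \eqref{E:rho} and $\rho_0\le C|x|^2$,
\[
(\rho_k-1)_+\le C|x|^2e^{-t},\qquad2^{-k}|d\rho_k|\le C2^{-k}+C(|x|+|x|^3)e^{-t}.
\]
Since $|x|$ doubles from one $k$ to the next, the sums over $k$ of both right-hand sides are at most $C$. In particular, the map $(2^{-k}\rho_k)_{k}$ is bounded by $C$ in $C^1(M;\ell^1)$, so
\[
\sum_k2^{-k}|\rho_k(p')-\rho_k(p)|\le Cr .
\]
As $|U_k|=2^{-k}$ and $|U_k(p')-U_k(p)|\le r$, we have
\begin{align*}
|(\rho_kU_k)(p')-(\rho_kU_k)(p)|&\le|U_k(p')-U_k(p)|+(\rho_k(p)-1)_+\,r+2^{-k}|\rho_k(p')-\rho_k(p)|,\\
|(\rho_0U_k)(p')-(\rho_0U_k)(p)|&\le Cr .
\end{align*}
Take $\ell^2$ norms in $k$, and bound the two error terms of the first line by their $\ell^1$ norms. Since $K^{-1/2}=\delta^2$ and $\delta r\le|U(p')-U(p)|$, this yields
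\[
|W_o(p')-W_o(p)|\le|U(p')-U(p)|+C\delta^2r\le(1+C\delta)|U(p')-U(p)| .
\]

Fix $K$ with $C\delta<\eps$. Apply (T) to \eqref{E:rholower}, and also, with the parameter $o$, to
\[
(1+\eps)^2|U(p')-U(p)|^2-|W_o(p')-W_o(p)|^2 .
\]
For a large finite $J$ we obtain \eqref{E:rholower} and (iii), and $U_1$ is an embedding. Then (ii) follows from \eqref{E:exposed}, because any two embeddings of $M$ give comparable distances.
\end{proof}

\subsection{Sharpness of (HP)}

\begin{theorem}[Threshold]\label{T:threshold}
Let $m,\gamma,L>0$, and let $(M,X)$ be a nonsingular flow. The following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma^2<mL$.
\item[(ii)] For some $\tau>0$, the flow $(M,\tau X)$ is realized, through an embedding $U:M\to\R^n$, by finitely many objectives $f_i\in\F_n$ with $\Lip(\nabla f_i;U(M))\le L$.
\end{enumerate}
Under {\rm(i)}, every sufficiently small $\tau$ is admissible.
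\end{theorem}

\begin{proof}
Proposition \ref{P:obstructions} shows that (ii) implies (i). For the converse, we rescale time by $\gamma/m$ and the objectives by $m/\gamma^2$. We may then assume that $m=\gamma=1$ and $L>1$. Apply Proposition \ref{P:multiscale} with $1+3\eps=L$. For the flow $\tau X$, formula \eqref{E:g} becomes $g=-\tau XU-\tau^2X^2U$, and $\la Z,g\ra=\tau^2$.

\smallskip
\emph{Step 1: a jet for each point.} Given $o\in M$, write $\Delta F=F-F(o)$ for any map $F$ on $M$. Define
\begin{align*}
\psi_o&=\la g(o),U\ra+\tfrac12\tau^3|\Delta U|^2,\qquad G_o=g(o)+\tau^3\Delta U+W_o+\beta_oZ,\\
\beta_o&=\tau\la\Delta XU,\Delta X^2U\ra+\tau^2\la\Delta X^2U,X^2U\ra+\tau^2\la\Delta U,XU+\tau X^2U\ra .
\end{align*}
Then $(\psi_o,G_o)$ is a jet, and $G_o(o)=g(o)$. Since $|XU|$ is constant, $\la XU,X^2U\ra=0$, and we find
\[
\la\Delta g,g\ra=\tfrac12\tau^2|\Delta XU|^2+\tau^3\la\Delta XU,\Delta X^2U\ra+\tau^4\la\Delta X^2U,X^2U\ra .
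\]
By Proposition \ref{P:multiscale}(i), the first term on the right is $\la W_o,g\ra$. The choice of $\beta_o$ therefore gives
\begin{equation}\label{E:active}
\la G_o-g,g\ra=0\quad\text{on }M .
\end{equation}

Let $d=|U(p)-U(o)|$. With constants independent of $o$ and of $\tau\le1$, we have $|\beta_o(p)|\le C(\tau d^2+\tau^2d)$ and $\|\beta_o\|_{C^1}\le C\tau$. As $Z$ is normal, $|\la Z(p),U(p')-U(p)\ra|\le C|U(p')-U(p)|^2$. By Proposition \ref{P:multiscale}(ii), the defect of our jet is at least
\[
\big[\tfrac12\tau^3+cd^2-C\tau d^2-C\tau^2d\big]\,|U(p')-U(p)|^2 .
\]
Since $C\tau^2d\le\frac c2d^2+\frac{C^2}{2c}\tau^4$, the bracket is at least $\tau^3/4$ for small $\tau$. By Proposition \ref{P:multiscale}(iii), for small $\tau$ we also have
\[
|G_o(p')-G_o(p)|\le(1+2\eps)|U(p')-U(p)| .
\]
Fix any such $\tau$.

\smallskip
\emph{Step 2: a finite family.} Let $(e_j)$ be the canonical basis of $\R^n$, and set $b_j=e_j-\tau^{-2}\la e_j,g\ra Z$. Then $(\la e_j,U\ra,b_j)$ is a jet, $\la b_j,g\ra=0$, and
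\begin{equation}\label{E:span}
\sum_jx_jb_j(p)=x\qquad\text{for every }x\perp g(p).
\end{equation}
For a small $\theta>0$ independent of $o$, the jets
\begin{equation}\label{E:family}
\big(\psi_o\pm\theta\la e_j,U\ra,\ G_o\pm\theta b_j\big),\qquad1\le j\le n,
\end{equation}
are convex, and their second components are $L$-Lipschitz as functions on $U(M)$. Since $G_o(o)=g(o)$, compactness provides a finite set $\Sigma\subset M$ such that each $p\in M$ satisfies $\|G_o(p)-g(p)\|_{\ell^1}\le\theta/2$ for some $o\in\Sigma$. Extend the jets \eqref{E:family} with $o\in\Sigma$ to objectives $f_i\in\F_n$, by Lemma \ref{L:extension}.

Let $\mathcal C=\co\{\nabla f_i(U(p))\}$. By \eqref{E:active}, it lies in the hyperplane $g(p)+\{g(p)\}^\perp$. By \eqref{E:span}, it contains the ball of this hyperplane with center $g(p)$ and radius $\theta'=\theta/(2\sqrt n)$. Thus \eqref{E:criterion} holds.

\smallskip
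\emph{Step 3: uniqueness.} Let $|x-U(p)|\le1$, and write $g=g(p)$ and $g'=-s(x)$. The Hausdorff distance $\varrho$ between $\mathcal C$ and $\co\{\nabla f_i(x)\}$ is at most $C|x-U(p)|$. As $g'$ lies within $\varrho$ of $\mathcal C$, we have $|g|\le|g'|+\varrho$, and the component of $g'-g$ along $g$ has length at most $\varrho$.

Let $\xi$ be the component of $g'$ orthogonal to $g$. The projection inequality at $x$ gives $\la v,g'\ra\ge|g'|^2-\varrho|g'|$ for all $v\in\mathcal C$. If $\xi\neq0$, we take $v=g-\theta'\xi/|\xi|$ and obtain
\[
\theta'|\xi|\le|g'|\,(|g|-|g'|+\varrho)\le2\varrho|g'| .
\]
Hence $|s(x)-s(U(p))|\le C|x-U(p)|$, uniformly in $p$. By Gronwall's lemma, each of the solutions we have constructed is the only one with its Cauchy data.
\end{proof}

Taking for $M$ a circle, we see that (HP) cannot be replaced in \cite[Theorem 4.7]{AG} by $\gamma^2>c\,m\Lip(\nabla f_i;u([0,+\infty[))$ for any $c<1$, even for smooth strongly convex objectives in finite dimension.

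\section{Conclusion}

With one objective, or with no mass, the steepest descent dynamic has no nontrivial recurrence. With two strongly convex objectives and a positive mass, it contains every nonsingular flow on a compact manifold, and chaotic attractors occur for open sets of problems. With finitely many objectives, the transition takes place exactly at the constant in (HP).

Three questions are left open. First, we do not estimate the dimension $n$. Second, Theorem \ref{T:threshold} uses many objectives and does not assert attraction, and we do not know whether two objectives suffice near the threshold. Third, that theorem measures Lipschitz constants along the motion, as (HP) does. The global constants of our objectives are finite but large, so it does not locate the threshold of universality in terms of them.

\appendix
\section{}

\begin{proof}[Proof of Lemma \ref{L:extension}]
On a tubular neighborhood of $U(M)$, define, for $\nu$ normal at $U(p)$,
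\[
F_0(U(p)+\nu)=\psi(p)+\la G(p),\nu\ra+\tfrac12\Lambda\la Q(p)\nu,\nu\ra .
\]
Then $\nabla F_0\circ U=G$ and $\nabla^2F_0\circ U=\Gamma+\Lambda QP$, with $\Gamma$ independent of $\Lambda$. Let $c$ be the convexity constant of the jet. Letting $p'\to p$ in the defect gives $\la\Gamma\xi,\xi\ra\ge2c|\xi|^2$ for tangent vectors $\xi$. By compactness, $\Gamma+\Lambda QP$ is positive definite for large $\Lambda$. Fix such a $\Lambda$. It remains to find $f\in\F_n$ which agrees with $F_0$ near $U(M)$.

Let $d$ be the distance to $U(M)$, and set $F_1=F_0+d^2$. Choose $\rho_0>0$ and $c_0\in\,]0,c]$ such that $F_0$ and $F_1$ are smooth, with Hessians at least $c_0I$, near $\{d\le2\rho_0\}$. Consider the inequality
\begin{equation}\label{E:support}
F_1(x')\ge F_1(x)+\la\nabla F_1(x),x'-x\ra+\tfrac12c_0|x'-x|^2 .
\end{equation}
It holds when $d(x)\le\rho_0$ and $|x'-x|\le\rho_0$, by Taylor's formula. It holds strictly for distinct points of $U(M)$, since the jet is convex. By compactness, there is $\rho\in\,]0,\rho_0]$ such that it holds for all $x,x'$ in $\{d\le\rho\}$.

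For $x'\in\R^n$, let $F_2(x')$ be the maximum of the right-hand side of \eqref{E:support} over $\{x:d(x)\le\rho\}$. Then $F_2=F_1$ on $\{d\le\rho\}$, and $F_2-\frac12c_0|\cdot|^2$ is convex and globally Lipschitz. Mollify this last function, add back $\frac12c_0|\cdot|^2$, and subtract $\rho^2/2$. We obtain $F_3\in\F_n$ such that
\[
|F_3-F_0-d^2+\rho^2/2|\le\rho^2/8\quad\text{on }\{d\le\rho\}.
\]
Let $\vartheta$ be a smooth convex function with $\vartheta(t)=\max\{t,0\}$ for $|t|\ge\rho^2/4$. Set $f=F_0+\vartheta(F_3-F_0)$ on $\{d\le\rho\}$, and $f=F_3$ elsewhere. Then $f=F_0$ near $U(M)$, and $f=F_3$ near $\{d=\rho\}$, so $f$ is smooth. On the compact set $\{d\le\rho\}$,
\[
\nabla^2f\ge(1-\vartheta')\nabla^2F_0+\vartheta'\nabla^2F_3\ge c_0I .
\]
Therefore $f\in\F_n$.
\end{proof}

\end{document}
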